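# Exact Formulas for the Peak Points of Hölder Upper-Bounding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piyavskii's method for functions that are Hölder with exponent $1/\alpha$ in the Euclidean norm of $\mathbb R^n$ requires the peak point at which $n+1$ upper-bounding functions meet. We determine, for all $n$ and all real $\alpha\ge1$, whether this point has a closed form as a function of the data. Radicals, exponentials, logarithms and primitives are allowed. A closed form exists exactly for $\alpha\in\{1,\frac32,2,3,4,6,8\}$ if $n=1$, and exactly for $\alpha\in\{1,\frac32\}$ if $n\ge2$. For every other rational $\alpha$ we find the least degree of the polynomial equations that an exact formula must solve. This degree grows exponentially with $n$ unless $2\alpha$ is an integer. For irrational $\alpha$, no degree suffices.

**Key words:** Global optimization, Hölder functions, Piyavskii's algorithm, Galois groups, Liouvillian functions.

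## 1. Introduction

Suppose that a function $f$, to be maximized over a hyperrectangle of $\mathbb R^n$, satisfies
$$|f(x)-f(x')|\le L\|x-x'\|^{1/\alpha}$$
for the Euclidean norm, with $L>0$ and $\alpha\ge1$ known. Evaluations at points $x^j$ give the upper-bounding function
$$F(x)=\min_j\{f(x^j)+L\|x-x^j\|^{1/\alpha}\}.$$
Piyavskii's method [12] evaluates $f$ next at a maximizer of $F$. Its basic operation is therefore to compute a *peak*, where $n+1$ pieces of $F$ meet. For $\alpha=1$ this takes linear equations and at most one quadratic equation (Mladineo [10]).

Gourdin, Jaumard and Ellaia [5] extended the method to $\alpha>1$. For $n=1$ and integer $\alpha$ they reduced the peak to an equation of degree $\alpha$, which they solved for $\alpha=2,3,4$. For fractional $\alpha$ they used a line search. For $n\ge2$ they found the intersection too hard to handle and replaced $F$ by a piecewise constant bound. Lera and Sergeyev [8] later avoided the univariate equation by intersecting two lines instead.

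We determine how far such exact formulas can be taken. For rational $\alpha$, write $\alpha=p/q$ and $2\alpha=P/Q$ in lowest terms, and set
$$d_1(\alpha)=\begin{cases}pq&p,q\text{ odd},\\ (p-1)q&q\text{ even},\\ pq/2&p\text{ even},\end{cases}\qquad\quad d_n(\alpha)=2PQ^n-2Q\quad(n\ge2).$$
The peak has a closed form when $d_n(\alpha)\le4$. This adds $\alpha=\frac32,6,8$ to the list of [5], and $\alpha=\frac32$ works in every dimension. When $d_n(\alpha)\ge5$, one equation of degree $d_n(\alpha)$ suffices, and no number of equations of lower degree does, even with exponentials and primitives. For irrational $\alpha$, equations of arbitrary degree do not suffice. These statements concern exact formulas and place no limit on numerical approximation.

Galois theory was applied to geometric optimization by Bajaj [2]. Lower bounds on the degree of auxiliary equations appear, for other problems, in Nistér *et al.* [11] and Bannister *et al.* [3]. For $n=1$ and even $p$, our equation amounts to recovering two numbers from two power sums. Its degree $pq/2$ is then due to Mead and Stein [9], and Dvornicich and Zannier [4] studied power sums by monodromy, so we claim no novelty for the group in that case. The scheme of proof in Section 4 is that of Harris [6]. The technique of Section 5 comes from Rosenlicht [13], [14] and Ax [1].

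Section 2 defines exact formulas. Sections 3 and 4 treat rational exponents in the univariate and multivariate cases, and Section 5 treats irrational ones. Section 6 applies the results to the exponents tested in [5]. The new closed forms are given in the appendix.

## 2. A Framework for Exact Formulas

### 2.1. NOTATION

After scaling $f$, we take $L=1$. Put $\beta=1/\alpha$. The data are
$$\omega=(x^0,\dots,x^n,f_0,\dots,f_n)\in\mathbb R^N,\qquad N=(n+1)^2,$$
where the $x^j$ are the vertices of a nondegenerate simplex. Let $\mu_j(x)$ be the barycentric coordinates of $x$. A *peak* is a pair $(x,y)$ with all $\mu_j(x)>0$ and
$$y=f_j+\|x-x^j\|^\beta,\qquad j=0,\dots,n.\tag{1}$$
Let $\Omega$ be the set of data that have a peak. All such data come from a Hölder function, namely $y-\|x-\cdot\|^\beta$.

PROPOSITION 1. *The peak is unique and maximizes $F$ over the simplex. The set $\Omega$ is open and the peak is analytic on it. The gradient of $y$ with respect to $x^0$ is nonzero.*

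*Proof.* Let $x'\ne x$ lie in the simplex. The affine function $z\mapsto\|x'-z\|^2-\|x-z\|^2$ is negative at $x'$, hence at some vertex. So $F(x')<y$, which proves the first claim.

Differentiating (1) gives
$$\mathrm dy-\langle g_j,\mathrm dx\rangle=\mathrm df_j-\langle g_j,\mathrm dx^j\rangle,\qquad g_j=\beta\|x-x^j\|^{\beta-2}(x-x^j).\tag{2}$$
Up to a factor, the only linear relation among the $g_j$ has coefficients $\lambda_j=\mu_j\|x-x^j\|^{2-\beta}>0$. The vectors $(1,g_j)$ are thus independent, and the implicit function theorem applies. Summing (2) with weights $\lambda_j$ gives the last claim. ∎

For complex vectors, $\langle\cdot,\cdot\rangle$ denotes the standard bilinear form, and $v^2=\langle v,v\rangle$. Let $G$ be the Gram matrix of the vectors $x^j-x^0$, $1\le j\le n$. The equations $(x-x^j)^2=\rho_j$, $0\le j\le n$, are equivalent to
$$\langle x-x^0,x^j-x^0\rangle=c_j:=\tfrac12(\rho_0-\rho_j+G_{jj}),\qquad H(\rho):=c^TG^{-1}c-\rho_0=0.\tag{3}$$
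Hence the height of the peak satisfies
$$H\big((y-f_0)^{2\alpha},\dots,(y-f_n)^{2\alpha}\big)=0,\tag{4}$$
and $x$ follows from $y$ by solving a linear system. The coefficients of $H$ are rational in $\omega$. Those of $1$, $\rho_0^2$ and $\rho_1^2$ are positive on $\Omega$.

### 2.2. TOWERS

Fix $\omega_0\in\Omega$. We work in the field of germs of meromorphic functions at $\omega_0\in\mathbb C^N$, and $\partial$ ranges over the $N$ partial derivatives.

A *$k$-tower* is a finite chain of subfields $K_0=\mathbb C(\omega)\subset K_1\subset\cdots$ in which each step is $K_{i+1}=K_i(\theta)$, with one of the following:

- (a) $\partial\theta\in K_i$ for all $\partial$;
- (b) $\partial\theta/\theta\in K_i$ for all $\partial$;
- (c) $\theta$ is algebraic of degree at most $k$ over $K_i$.

Each $K_i$ is closed under all $\partial$. Steps (a) and (b) give the classical functions representable by quadratures [7]. They cover radicals, arbitrary powers, exponentials, logarithms, trigonometric functions and their inverses, and primitives.

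Let $\delta_n(\alpha)$ be the least $k$ such that, for some $\omega_0$, the germ of $y$ lies in a $k$-tower. Put $\delta_n(\alpha)=\infty$ if there is no such $k$. The peak has a *closed form* if $\delta_n(\alpha)=1$. By (1) and (3), using $x$ instead of $y$ gives the same number. Since $\omega_0$ is free, our lower bounds also exclude formulas valid only on a small open set of data.

LEMMA 1. *If a polynomial of degree $d\ge5$ over $K_0$ has Galois group containing the alternating group $A_d$, then it has no root in any $k$-tower with $k<d$.*

*Proof.* We check that the group over each $K_i$ contains $A_d$. A transcendental step does not change the group. Suppose that $\theta$ is algebraic of degree $e$ over $K_i$.

In case (a), all derivatives of $e\theta-\operatorname{Tr}\theta$ vanish, so $\theta\in K_i$. In case (b), $\theta^e/\operatorname{Norm}\theta$ is constant. The extension is then cyclic, and the new group contains the commutator subgroup of the old one. In case (c), the new group has index at most $k$ in the old one, and $A_d$ has no proper subgroup of index less than $d$. ∎

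We shall use the following standard facts. The Galois group of a finite cover of complex varieties is its monodromy group [6]. For a rational function of one variable, a loop around a value has as cycle lengths the multiplicities in the fibre. The group of such a function is primitive unless the function is a composite of two functions of degree at least 2. Finally, a primitive group of degree $d$ is $S_d$ if it contains a transposition. It contains $A_d$ if it contains a 3-cycle, or a cycle of length strictly between $1$ and $d/2$ (Jordan and Marggraf, see [15, §13]).

## 3. Univariate Peaks

Let $n=1$, $x^0<x^1$ and $\alpha=p/q>1$. Put $m=p-q$ and $d=d_1(\alpha)$.

### 3.1. REDUCTION TO A RATIONAL FUNCTION

Set $w=\big((y-f_0)/(y-f_1)\big)^{1/q}$. By (1),
$$f_1-f_0=(y-f_1)(w^q-1),\qquad x^1-x^0=(y-f_1)^{\alpha}(w^p+1).\tag{5}$$
Therefore
$$\Phi(w):=\frac{(w^q-1)^p}{(w^p+1)^q}=T,\qquad T:=\frac{(f_1-f_0)^p}{(x^1-x^0)^q}.$$
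Note that $\Phi(1/w)=(-1)^p\Phi(w)$. For odd $p$, let $z=w$ and $\Psi=\Phi$. For even $p$, let $z=w+1/w$ and define the rational function $\Psi$ by $\Psi(z)=\Phi(w)$.

By (5), each of $y$ and $z$ is obtained from the other by radicals. Since $\gcd(p,q)=1$, a monomial change of variables shows that $K_0$ is purely transcendental over $\mathbb C(T)$. So the Galois group of $\Psi(z)=T$ over $K_0$ is the monodromy group of $\Psi$.

PROPOSITION 2. *The function $\Psi$ has degree $d$. Its critical values are among $0$, $\infty$, and the special and simple values in the table below. The fibre over a special value has one point of multiplicity $q$. The fibre over a simple value has one double point. All other points of these fibres have multiplicity one.*

| Case | Zeros | Poles, all of order $q$ | Special values | Number of simple values |
|---|---|---|---|---|
| $p,q$ odd | $q$ of order $p$ | $p$ | $1,-1$ | $m$ |
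| $q$ even | $q-1$ of order $p$, one of order $m$ | $p-1$ | $1,-1$ | $m-1$ |
| $p$ even | $(q-1)/2$ of order $p$, one of order $p/2$ | $p/2$ | $1$ | $(m-1)/2$ |

*Proof.* The polynomials $w^q-1$ and $w^p+1$ share a root only when $q$ is even, and that root is $-1$. This gives the degree, the zeros and the poles. Next,
$$\frac{\Phi'}{\Phi}=\frac{pq\,w^{q-1}(w^m+1)}{(w^q-1)(w^p+1)}.$$
Thus $w=0$ and $w=\infty$ have multiplicity $q$, with values $(-1)^p$ and $1$. The remaining critical points are the roots of $w^m=-1$ with $w^q\ne1$. They are double points, with
$$\Phi(w)=(-1)^q(w^q-1)^m.$$

Suppose that two of them, $w$ and $w'$, have the same value. Comparing moduli gives $w'^q=w^{\pm q}$. Since $\gcd(m,q)=1$, it follows that $w'=w^{\pm1}$. For odd $p$, the values at $w$ and $1/w$ are opposite, so $w'=w$. For even $p$, both points give the same $z$. In that case the root $w=-1$ gives a regular point of $\Psi$, because $w+1/w$ is already ramified there.

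It remains to see that these values are not special. If $|\Phi(w)|=1$, then $w^q=e^{\pm i\pi/3}$, so $w^q-1=w^{2q}$ and $w^{3q}=-1$. The first identity gives $\Phi(w)=(-1)^q$. The second gives $(-1)^m=w^{3qm}=(-1)^q$, so $p$ is even. The value is then $-1$, which is not special for even $p$. ∎

### 3.2. THE GALOIS GROUP

PROPOSITION 3. *The monodromy group of $\Psi$ is primitive.*

*Proof.* Assume that $\Psi=A\circ B$, with degrees $a,b\ge2$. Above a point where $A$ has multiplicity $e\ge2$, the multiplicities of $\Psi$ are multiples of $e$ and sum to $eb\ge4$. Hence $A$ is unramified over the simple values.

If $A$ ramifies over a special value, it does so at a single point, with $eb=q$. In that case $B$ is totally ramified at the point of multiplicity $q$.

Let $s\le2$ be the number of special values over which $A$ ramifies. Let $A$ have $n_0$ distinct zeros and $n_\infty$ distinct poles. The Riemann–Hurwitz formula gives
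$$n_0+n_\infty=2+s(e-1),\qquad e=q/b.$$
Also $n_0\ge a/p$ and $n_\infty\ge a/q$, by Proposition 2.

*Case $s=0$.* Here $n_0=n_\infty=1$, so $a$ divides the order of every zero and pole of $\Psi$. Then $a$ divides both $p$ and $q$, which is impossible.

*Case $s=2$.* Here $p$ is odd and $B$ is totally ramified at $0$ and $\infty$, so $\Phi$ is a function of $w^b$. Its poles satisfy $w^p=-1$ and are permuted by the $b$-th roots of unity. Thus $b$ divides $p$ as well as $q$, which is impossible.

*Case $s=1$, $p$ odd.* We have $a=de/q\ge(p-1)e$. So $n_0\ge2$ and $n_\infty\ge e$, contradicting $n_0+n_\infty=e+1$.

*Case $s=1$, $p$ even.* Now $a=pe/2$ and $e$ is odd. So $n_0\ge(e+1)/2$, and hence $n_\infty\le(e+1)/2$. If $B$ is unramified over all poles of $A$, then $p/2=bn_\infty$, and $b$ again divides $p$ and $q$. Otherwise $B$ ramifies over some pole of $A$. All points of that fibre have the same multiplicity, since all poles of $\Psi$ have order $q$. The fibre therefore has at most $b/2$ points. Counting the poles of $\Psi$ gives
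$$p/2\le b(n_\infty-1)+b/2\le be/2=q/2,$$
contradicting $p>q$. ∎

THEOREM 1. *For rational $\alpha\ge1$, $\delta_1(\alpha)=1$ if $d_1(\alpha)\le4$, and $\delta_1(\alpha)=d_1(\alpha)$ otherwise. The first case occurs exactly for $\alpha\in\{1,\frac32,2,3,4,6,8\}$.*

*Proof.* For $\alpha=1$, system (1) is linear. For $\alpha>1$, the equation $\Psi(z)=T$ gives $\delta_1\le d$, and it is solvable by radicals if $d\le4$.

Let $d\ge5$. If there is a simple value, the group contains a transposition. If not, then $m=1$ and $q\ge3$, and the group contains a $q$-cycle. Moreover $d$ is $q^2$ or $q(q+1)/2$, so either $q=3$ or $q<d/2$. In every case the primitive group contains $A_d$, and Lemma 1 gives $\delta_1\ge d$. The list follows from the definition of $d_1$. ∎

## 4. Multivariate Peaks

Let $n\ge2$, $2\alpha=P/Q>2$ and $d=d_n(\alpha)$. We show that (1) has $d$ complex solutions for generic data, that their monodromy group is doubly transitive, and that it contains a transposition.

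### 4.1. THE COMPLEX SOLUTIONS

Define
$$X=\{(\omega,x,y,u):\ u_j^Q=y-f_j,\ \ (x-x^j)^2=u_j^P,\ \ j=0,\dots,n\},$$
and let $\pi:X\to\mathbb C^N$ be the projection to $\omega$. The peak gives a local section of $\pi$, with $u_j=(y-f_j)^{1/Q}$. Since $\gcd(P,Q)=1$, a point of $X$ is determined by $(\omega,x,y)$.

Putting $v_j=x-x^j$ identifies $X$ with $\mathbb C^{n+1}\times S^{n+1}$, where
$$S=\{(v,u)\in\mathbb C^n\times\mathbb C:\ v^2=u^P\}.$$
As $n\ge2$, the polynomial $v^2-u^P$ is irreducible, and $S$ is singular only at the origin. So $X$ is reduced and irreducible of dimension $N$, and its singular set has codimension at least 2.

Let $H_2$ be the quadratic part of $H$. It depends only on the differences $\rho_0-\rho_j$. Let $U\subset\mathbb C^N$ be the Zariski open set on which:

- $G$ is invertible and the $f_j$ are distinct;
- $H_2(f_0,\dots,f_n)\ne0$;
- $H_2(\zeta)\ne0$ for every nonconstant $(n+1)$-tuple $\zeta$ of $Q$-th roots of unity.

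Each $H_2(\zeta)$ is a nonzero linear function of $G^{-1}$. Thus a generic real simplex, with any distinct real $f_j$, gives a point of $U$.

Finally, let $M(\omega,y)$ be the product of $H(u_0^P,\dots,u_n^P)$ over the $Q^{n+1}$ choices of roots of $u_j^Q=y-f_j$. It is a polynomial in $y$ whose coefficients are regular on $U$.

PROPOSITION 4. *For every $\omega\in U$, the polynomial $M$ has degree $d$ in $y$. Over $U$, the map $\pi$ is finite of degree $d$.*

*Proof.* For large positive $y$ we have $u_j^P=\zeta_jy^{2\alpha}(1-f_j/y)^{2\alpha}$, where $\zeta$ runs over all tuples of $Q$-th roots of unity. A nonconstant $\zeta$ gives a factor asymptotic to $H_2(\zeta)y^{4\alpha}$. Since $4\alpha-2>2\alpha$, each of the $Q$ constant tuples gives a factor asymptotic to $4\alpha^2\zeta_0^2H_2(f)y^{4\alpha-2}$. The degree is therefore
$$4\alpha Q^{n+1}-2Q=d.$$

It follows that $y$ is integral over $U$. So are the $u_j$ and, by (3), the coordinates of $x$. Hence $\pi$ is finite over $U$.

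The algebra of a fibre is the quotient of the free $\mathbb C[y]$-module $\mathbb C[y,u]/(u_j^Q-y+f_j)_j$ by the multiples of $H(u_0^P,\dots,u_n^P)$. Multiplication by this element has determinant $M$, so the quotient has dimension $d$. ∎

### 4.2. DOUBLE TRANSITIVITY

PROPOSITION 5. *The monodromy group of $\pi$ is doubly transitive. The points of a generic fibre have distinct heights $y$.*

*Proof.* Let $X^{(2)}$ be the variety of ordered pairs of distinct points in a common fibre. Double transitivity means that only one component of $X^{(2)}$ dominates $\mathbb C^N$.

A pair is specified by $(x,y)$, by the nonzero difference $(\xi,\eta)=(x-x',y-y')$, and by $n+1$ points of
$$W_{\xi,\eta}=\{(v,u,u'):\ v^2=u^P,\ \ (v-\xi)^2=u'^P,\ \ u^Q-u'^Q=\eta\}.$$

*We have $\dim W_{\xi,\eta}\le n-1$ whenever $(\xi,\eta)\neq0$.* Otherwise the finite-to-one projection of $W_{\xi,\eta}$ to $S$ is dominant. The identity
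$$(u^P-2\langle v,\xi\rangle+\xi^2)^Q=(u^Q-\eta)^P$$
then holds on $S$. If $\xi\ne0$, the function $\langle v,\xi\rangle$ takes infinitely many values on the sphere $v^2=1$, which contradicts this identity at $u=1$. So $\xi=0$, and setting $u=0$ gives $\eta=0$.

*The variety $W_{\xi,\eta}$ is irreducible for all $(\xi,\eta)$ in some nonempty open set of the usual topology.* Let $\eta\ne0$ and $\xi^2=\ell^2\ne0$. After a complex orthogonal transformation, $\xi=(\ell,0,\dots,0)$. Write $\rho=u^P$, $\rho'=u'^P$ and $v=(t_1,\dots,t_n)$. Then $t_1=(\rho-\rho'+\ell^2)/(2\ell)$. Over the smooth irreducible curve $u^Q-u'^Q=\eta$, the variety is given by
$$t_2^2+\dots+t_n^2=\varphi,\qquad \varphi=\rho-t_1^2.$$
This equation is monic in $t_2$, and it is irreducible if $\varphi$ is not a square on the curve. Locally, where $uu'\neq0$,
$$-4\ell^2\varphi=\big(\ell^2-(\sqrt\rho+\sqrt{\rho'})^2\big)\big(\ell^2-(\sqrt\rho-\sqrt{\rho'})^2\big).$$
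Choose the branches so that $\sigma=\sqrt\rho+\sqrt{\rho'}$ is nonconstant. Take a point where $\sigma\ne0$ and $\mathrm d\sigma\ne0$, and let $\ell$ be the value of $\sigma$ there. At that point the first factor has a simple zero, and the second equals $4\sqrt\rho\sqrt{\rho'}\ne0$. This simple zero of $\varphi$ persists for nearby $(\ell,\eta)$, which proves the claim.

By the first claim,
$$\dim X^{(2)}\le2(n+1)+(n+1)(n-1)=N,$$
and every component of dimension $N$ dominates the space of $(\xi,\eta)$. Two such components would make the generic fibre $\mathbb C^{n+1}\times W_{\xi,\eta}^{\,n+1}$ reducible, against the second claim. So only one component dominates $\mathbb C^N$, and $\eta$ does not vanish identically on it. ∎

### 4.3. A TRANSPOSITION

PROPOSITION 6. *The monodromy group of $\pi$ contains a transposition.*

*Proof.* Where all $u_j\ne0$, the variables $(x,y,v_0,\dots,v_n)$ are local coordinates on $X$. Identity (2) holds there with $g_j=\beta u_j^{Q-P}v_j$. Up to sign, the Jacobian of $\pi$ is therefore the determinant $J$ with rows $(1,g_j)$.

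The derivative of $g_j$ with respect to $v_j$ is a nonzero multiple of $I+(\beta-2)v_jv_j^T/v_j^2$, whose determinant is $\beta-1\ne0$. So the $g_j$ may replace the $v_j$ as local coordinates. In these coordinates $J$ is a squarefree polynomial. It thus vanishes to first order along each component of its zero set.

*We first find a zero of $J$ over $U$ with all $\mu_j(x)\ne0$.* For a real simplex, put
$$h(x)=\sum_j\mu_j(x)\|x-x^j\|^{2-\beta}.$$
For large $x$,
$$\|x-x^j\|^{2-\beta}=\|x\|^{2-\beta}-(2-\beta)\|x\|^{-\beta}\langle x,x^j\rangle+O(\|x\|^{-\beta}).$$
Since $\sum\mu_j=1$, $\sum\mu_jx^j=x$ and $\mu_j=O(\|x\|)$, we obtain
$$h(x)=(\beta-1)\|x\|^{2-\beta}+O(\|x\|^{1-\beta})<0.$$

Take a generic simplex close to a regular one. Take a generic half-line from its circumcentre that passes near the centre of the facet $\mu_0=0$. On the open half-line, $\mu_1,\dots,\mu_n$ are positive. The distances to the vertices are distinct there, because every bisecting hyperplane passes through the circumcentre. Also $h>0$ as long as $\mu_0\ge0$. So $h$ vanishes at some point $x$ of the half-line with $\mu_0<0$.

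Set $y=0$, $u_j=\|x-x^j\|^{2/P}$ and $f_j=-\|x-x^j\|^\beta$. This is a point of $X$ over $U$. The terms of $h(x)$ are the coefficients of a linear relation among the vectors $(1,g_j)$, so $J=0$ there.

*We next show that this gives a transposition.* Let $D$ be a component of $\{J=0\}$ through the point just found. By finiteness, the closure $\Delta$ of $\pi(D)$ is a hypersurface. Choose a generic $z\in D$ and let $\omega=\pi(z)$. We still have $\omega\in U$ and all $\mu_j(x)\ne0$.

The fibre over $\omega$ avoids the singular set of $X$, whose image has codimension at least 2. At each point of this fibre, $\pi$ has the usual local form
$$(s_1,s_2,\dots,s_N)\mapsto(s_1^e,s_2,\dots,s_N),$$
with $\Delta$ given by the vanishing of the first coordinate. Wherever $e\ge2$, the image of $\mathrm d\pi$ is $T_\omega\Delta$. At $z$ we have $e=2$, since $J$ vanishes to first order. It suffices to show that $e=1$ at all other points of the fibre.

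At $z$ there is a relation $\sum\lambda_j(1,g_j)=0$. Its coefficients are proportional to $\mu_ju_j^{P-Q}$, so none is zero. By (2), $T_\omega\Delta$ is the kernel of
$$\nu=\sum_j\lambda_j\big(\mathrm df_j-\langle g_j,\mathrm dx^j\rangle\big).$$

Let $z'$ be a point of the fibre with $e\ge2$, and mark its coordinates with primes. As the $f_j$ are distinct, at most one $u'_j$ vanishes. So $u_i'\ne0$ for at least two indices $i$. For such an index, vary $v_i'$ alone. This gives $\mathrm dx^i=-\mathrm dv_i'$ and $\mathrm df_i=-\langle g_i',\mathrm dv_i'\rangle$. Since $\nu$ annihilates these variations, $g_i'=g_i$.

Thus $x'$ lies on the line through $x^i$ and $x$, for two indices $i$. These lines are distinct because all $\mu_j(x)\ne0$. Hence $x'=x$ and $u_i'^P=u_i^P$. Now $g_i'=g_i$ yields $u_i'^Q=u_i^Q$, so $y'=y$ and $z'=z$. A small loop around $\Delta$ therefore exchanges exactly two points. ∎

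THEOREM 2. *For $n\ge2$ and rational $\alpha\ge1$, $\delta_n(\alpha)=1$ if $\alpha\in\{1,\frac32\}$, and $\delta_n(\alpha)=2PQ^n-2Q$ otherwise.*

*Proof.* For $\alpha=1$ and $\alpha=\frac32$, equation (4) has degree 2 and 4 respectively. Otherwise $d\ge6$. By Propositions 4–6, $y$ is a root of the polynomial $M$ of degree $d$, whose Galois group over $K_0$ is $S_d$. So $\delta_n\le d$, and Lemma 1 gives equality. ∎

## 5. Irrational Exponents

Let $n\ge1$ and let $\gamma=2\alpha$ be irrational. We begin with a lemma of the type used in [1] and [13].

LEMMA 2. *Let $K\supset\mathbb C$ be a field of germs closed under all $\partial$. Let $\theta$ be transcendental over $K$ and of type (a) or (b), and let $E$ be a field of germs that is finite over $K(\theta)$. Consider the elements $s\in E^\times$ for which some $t\in E^\times$ satisfies $\partial t/t=\gamma\,\partial s/s$ for all $\partial$. Their divisors in the function field $E/K$ are all rational multiples of a single divisor.*

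*Proof.* The space of differentials of $E$ over $K$ has dimension one over $E$. Each $\partial$ acts on it by $\partial(a\,\mathrm db)=\partial a\,\mathrm db+a\,\mathrm d(\partial b)$ (see [14]). In particular $\partial(\mathrm da/a)=\mathrm d(\partial a/a)$.

Let $\psi=\mathrm d\theta$ in case (a), and $\psi=\mathrm d\theta/\theta$ in case (b). Every $\partial$ annihilates both $\psi\ne0$ and $\mathrm dt/t-\gamma\,\mathrm ds/s$. So the latter equals $c\psi$ with $c\in\mathbb C$. Taking residues at a place $\mathfrak p$ gives
$$\operatorname{ord}_{\mathfrak p}t-\gamma\operatorname{ord}_{\mathfrak p}s=c\,a_{\mathfrak p},$$
where $a_{\mathfrak p}=0$ in case (a), and $a_{\mathfrak p}=\operatorname{ord}_{\mathfrak p}\theta$ in case (b).

Apply a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that sends $1$ to $0$ and $\gamma$ to $-1$. This gives $\operatorname{ord}_{\mathfrak p}s=c'a_{\mathfrak p}$, with $c'\in\mathbb Q$ independent of $\mathfrak p$. ∎

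THEOREM 3. *For irrational $\alpha>1$ and every $n\ge1$, $\delta_n(\alpha)=\infty$.*

*Proof.* Assume that $y$ lies in a tower. By Proposition 1, $y$ depends on some coordinate of $x^0$. Let $K_{-1}$ be generated over $\mathbb C$ by all the other coordinates of $\omega$. Then $y$ is transcendental over $K_{-1}$, and $K_{-1}\subset K_0$ is a step of type (a).

Let $K_i=K_{i-1}(\theta)$, $i\ge0$, be the first field over which $y$ is algebraic. Put $K=K_{i-1}$ and $E=K_i(y)$. Both $\theta$ and $y$ are transcendental over $K$, so Lemma 2 applies.

Let $r_j=y-f_j$ and $\rho_j=r_j^\gamma$. Using multi-index notation, define the group
$$\Lambda=\{m\in\mathbb Z^{n+1}:\ \rho^m\in E\}.$$
The $f_j$ are distinct elements of $K$, so the homomorphism $m\mapsto\operatorname{div}(r^m)$ is injective. Lemma 2, with $s=r^m$ and $t=\rho^m$, then shows that $\Lambda$ has rank at most one.

Monomials $\rho^m$ from distinct cosets of $\Lambda$ are linearly independent over $E$. Indeed, divide a shortest relation by one of its terms and apply $\partial$. Each term has its logarithmic derivative in $E$, so the result is a shorter relation and must be trivial. The ratios of the original terms are then constant, which puts their exponents in one coset.

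By (4), $H(\rho)=0$, and the coefficients of $H$ lie in $K_0\subset E$. So every exponent occurring in $H$ is congruent modulo $\Lambda$ to another one. These exponents are nonnegative, have sum at most 2, and include $0$, $2e_0$ and $2e_1$, where the $e_j$ are the unit vectors.

The partner of $0$ is a nonzero vector of $\Lambda$ with nonnegative entries. Since $\Lambda$ has rank one, none of its vectors has entries of both signs. If $m$ is the partner of $2e_0$, then $m-2e_0\in\Lambda$ is negative in position $0$ and nonnegative elsewhere. Its other entries must vanish, so $\Lambda\subset\mathbb Ze_0$. In the same way $\Lambda\subset\mathbb Ze_1$. Hence $\Lambda=0$, a contradiction. ∎

## 6. Consequences for the Algorithms

The experiments in [5] use $1/\alpha=1,0.95,\dots,0.50$. Table I gives the values from Theorems 1 and 2 for those with $\alpha>1$.

TABLE I. Least degree required by an exact formula (1 means a closed form)

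| $1/\alpha$ | 0.95 | 0.90 | 0.85 | 0.80 | 0.75 | 0.70 | 0.65 | 0.60 | 0.55 | 0.50 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\delta_1$ | 190 | 45 | 170 | 16 | 6 | 35 | 130 | 15 | 110 | 1 |
| $\delta_2$ | 28842 | 3222 | 23086 | 36 | 138 | 1946 | 13494 | 174 | 9658 | 6 |

For none of the nine fractional values of $\alpha$ can a closed form replace the line search of [5]. The univariate equation of degree $\alpha$ in [5] is optimal for odd $\alpha\ge5$. For even $\alpha\ge10$, its degree can be halved and cannot be lowered further.

For $n\ge2$ and integer $2\alpha\ge4$, the optimal degree is $4\alpha-2$, whatever the dimension. For rational $\alpha$ with $2\alpha$ not an integer, it grows like $Q^n$ with $Q\ge2$.

## 7. Appendix

*The univariate peak for $\alpha=3/2$.* Let $l=x^1-x^0>0$ and $t=(f_1-f_0)/l^{2/3}\in(-1,1)$. Write $x-x^0=lu^3$ and $x^1-x=lv^3$. Then $u^3+v^3=1$ and $u^2-v^2=t$. So $\sigma=u+v$ is the unique root greater than 1 of
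$$\sigma^4-4\sigma+3t^2=0.$$
The number
$$\kappa=\sqrt[3]{1+\sqrt{1-t^6}}+\sqrt[3]{1-\sqrt{1-t^6}}$$
satisfies $\kappa^3-3t^2\kappa=2$. The quartic thus becomes $(\sigma^2+\kappa)^2=2\kappa(\sigma+1/\kappa)^2$, and
$$\sigma=\sqrt{\kappa/2}+\sqrt{\sqrt{2/\kappa}-\kappa/2},\qquad u=\tfrac12(\sigma+t/\sigma).$$
The peak is $x=x^0+lu^3$, $y=f_0+l^{2/3}u^2$.

*The univariate peak for $\alpha=6$ and $\alpha=8$.* As in [5], put $Y=y-(f_0+f_1)/2$ and $c=(f_1-f_0)/2$, so that $(Y+c)^\alpha+(Y-c)^\alpha=l$. With $Z=Y^2$, this reads respectively
$$Z^3+15c^2Z^2+15c^4Z+c^6=l/2,$$
$$Z^4+28c^2Z^3+70c^4Z^2+28c^6Z+c^8=l/2.$$
Each equation has a unique positive root, given by the formula of Cardano or Ferrari, and $Y=\sqrt Z$.

*The multivariate peak for $\alpha=3/2$.* With $\rho_j=(y-f_j)^3$, each $c_j$ in (3) has degree at most 2 in $y$. Equation (4) therefore has degree at most 4 in every dimension. The peak corresponds to its unique real root $y>\max_jf_j$ for which the point $x$ given by (3) lies inside the simplex.
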